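\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Instance-dependent Regret for Stochastic Lipschitz Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Lipschitz experts problem, in which a learner repeatedly picks a point of $\X\subset[0,1]^d$ and then observes an i.i.d.\ Lipschitz reward function in full. Potfer and Perchet showed that the regret drops from $\sqrt T$ to $\tilde O(T^{(1+d_z-d^\star)/2})$ when the dimension $d^\star$ of the set of maximizers exceeds the zooming dimension $d_z$. We determine how much a large set of maximizers can help. We give a parameter-free algorithm whose regret is controlled by the number of \emph{traps}, the suboptimal points from which there is no steep ascent, and a lower bound that matches it up to logarithmic factors for every profile of trap counts. The optimal regret exponent is
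\[
\frac{(D-(D+2)\alpha)_+}{2(D-\alpha)},
\]
where $\alpha$ is the excess of the Hausdorff dimension of the maximizers over the dimension of the traps, and $D$ is the box dimension of the nearly stationary points. There are two phase transitions. The total regret becomes almost surely finite as soon as $\alpha>0$, and finite in expectation when $\alpha>D/(D+2)$. When $d^\star>d_z$, this improves every positive exponent known before, and the new exponent is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems of optimization from random samples have a whole set of solutions. Redundant parametrizations and symmetries produce manifolds of optimal parameters, and revenue curves can be flat over a range of prices. Finding one optimal action ought to be easier when there are many. Worst-case bounds cannot express this, and neither can the usual fast rates, which depend on how quickly the objective falls away from its maximizers.

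We consider the question for stochastic Lipschitz experts. In each round $t$, the learner chooses $x_t\in\X\subset[0,1]^d$ and then sees a random Lipschitz function $f_t$. These functions are i.i.d.\ with mean $f$. With $\Delta(x)=\max f-f(x)$, the regret and its expectation are
\[
\widehat R_T=\sum_{t=1}^T\Delta(x_t),\qquad R_T=\E\widehat R_T .
\]

The worst-case rate is $\sqrt T$. \citet{potfer2026} bound $R_T$ by an integral over the level sets of $\Delta$. They deduce the rate $\tilde O(T^{(1+d_z-d^\star)/2})$ when the maximizers have dimension $d^\star$ larger than the zooming dimension $d_z$. Their result for experts has no accompanying lower bound, so it leaves open whether this gain is the true one and whether level sets are the right geometric object. We show that both answers are negative, and we find the optimal rate.

\subsection{Contributions}

We introduce an explicit complexity $\Comp_T(f)$, which compares the number of traps at each gap with the size of the set of maximizers. A single algorithm, Filter--Spread--Trim (FST), has regret $\tilde O(1+\Comp_T(f))$ on every instance (Theorem~\ref{thm:upper}). For every $f$, no algorithm does better, beyond logarithmic factors, on all the instances that have the same dimensions and no more traps (Theorem~\ref{thm:lower}).

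We then obtain the optimal regret exponent on a fixed instance, together with its two phase transitions (Theorem~\ref{thm:exponent}). Maximizer sets of every positive Hausdorff dimension can help. By contrast, on the cube the condition $d^\star>d_z$ holds only if the maximizers have positive volume (Lemma~\ref{lem:volume}).

Finally, we settle the case $d^\star>d_z$ in its own terms (Corollary~\ref{cor:zooming}). For instance, when $d=1$ the known exponent is $d_z/2$, while the optimal one is $(3d_z-2)_+/(2d_z)$. The expected regret is then bounded for all $d_z<2/3$.

\subsection{Related work}

Zooming and near-optimality dimensions were introduced for Lipschitz bandits \citep{kleinberg2019,bubeck2011}. Integrals of the gap function describe certified Lipschitz optimization \citep{bachoc2021,zhao2026}. \citet{potfer2026} brought them to regret minimization, and their SOUS algorithm for experts is the closest work to ours. The model is due to \citet{kleinberg2019}, who study worst-case rates for each metric space. \citet{dai2026} study instance-wise rates in pricing. They also prove a $\sqrt T$ lower bound for experts with a sharp peak, in the weaker model where only the mean is Lipschitz.

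Fast rates under growth or Bernstein conditions are classical \citep{mammen1999,koltchinskii2006,koolen2016}. Quantile bounds \citep{chaudhuri2009} exploit the presence of many good experts to reduce the factor in front of $\sqrt T$. The benefit of several optimal arms has been studied for unstructured bandits \citep{zhu2020,deheide2021,ji2026}. Here the geometry of the optimal set changes the power of $T$.

We borrow several tools. Comparing two actions with a precision proportional to their distance underlies the analysis of \citet{kleinberg2019}. Our stationary points are those of the variational principle of \citet{ekeland1974}, and our sampling distributions are Frostman measures \citep{mattila1995}. Stacking hard problems at widely separated scales is the usual route to fixed-instance lower bounds \citep{antos1998,kleinberg2019}.

\subsection{Setting and preliminaries}

The set $\X\subset[0,1]^d$ is compact, $\|\cdot\|$ is the sup norm, and $B(x,\rho)$ is the closed ball. The learner may randomize. Lower bounds are stated for $\X=[0,1]^d$.

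\begin{definition}[Instance]
An instance is a distribution over $1$-Lipschitz functions $\X\to[0,1]$, from which $f_1,f_2,\dots$ are drawn independently.
\end{definition}

A known Lipschitz constant $L>1$ is handled by dividing the rewards by $L$. We write $\X^\star=\{\Delta=0\}$ and $\X_r=\{\Delta\le r\}$. A number is \emph{dyadic} if it belongs to $\{1,\frac12,\frac14,\dots\}$.

\paragraph{Covering numbers and dimensions.}
Let $\M(\mathcal Y,\rho)$ be the least number of balls of radius $\rho$ that cover $\mathcal Y$, with $\M(\emptyset,\rho)=0$. We denote by $\dim_H$ the Hausdorff dimension, and by
\[
\overline{\dim}_B\,\mathcal Y=\limsup_{\rho\to0}\frac{\log\M(\mathcal Y,\rho)}{\log(1/\rho)}
\]
the upper box dimension. The dimension of the maximizers used by \citet{potfer2026} is $d^\star=\overline{\dim}_B\,\X^\star$.

\paragraph{Zooming dimension.}
We let $d_z$ be the infimum of the $z\ge0$ for which $\M(\X_r\setminus\X_{r/2},r/16)=O(r^{-z})$.

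\section{Algorithm and Instance-Dependent Bounds}\label{sec:main}

\subsection{Stationary points and traps}

After $n$ rounds, $f(y)-f(x)$ is known up to about $\|x-y\|/\sqrt n$. A point can therefore be rejected well before its gap is resolved, provided that a nearby point is better. The points that resist such comparisons are the \emph{$\sigma$-stationary} ones,
\[
\St_\sigma=\{x\in\X:\ f(y)\le f(x)+\sigma\|x-y\|\text{ for all }y\in\X\}.
\]
We have $\X^\star\subset\St_\sigma\subset\X_\sigma$, and $f$ is $\sigma$-Lipschitz on $\St_\sigma$. The points of $\St_\sigma\setminus\X^\star$ are the \emph{traps}. For dyadic $r$, we count those with gap about $r$ by
\[
N_f(r,\sigma)=\M\bigl(\St_\sigma\cap(\X_r\setminus\X_{r/2}),\,r\bigr),
\]
which is nondecreasing in $\sigma$.

\begin{definition}[Regularity]\label{def:regular}
Let $0\le s\le D\le d$, $D>0$ and $\Lambda\ge16$. An instance is \emph{$(s,D,\Lambda)$-regular} if
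\begin{enumerate}
\item[(i)] $\X^\star$ carries a probability measure $\mu$ with $\mu(B(x,\rho))\le\Lambda\rho^s$ for all $x$ and $\rho>0$;
\item[(ii)] $\M(\St_{1/\Lambda},\rho)\le\Lambda\rho^{-D}$ for all $\rho\in(0,1]$.
\end{enumerate}
\end{definition}

No instance is excluded, since (i) always holds with $s=0$ and (ii) always holds with $D=d$. The algorithm does not know these parameters, so the most favorable valid ones can be used in the bounds.

\begin{definition}[Complexity]
For an $(s,D,\Lambda)$-regular instance, let $p(r,\sigma)=\min\{1,r^sN_f(r,\sigma)\}$ and
\begin{equation}\label{eq:complexity}
\Comp_T(f)=\sup\Bigl\{r\,p(r,\sigma)\min(T,\sigma^{-2}):\ r\text{ dyadic},\ \sigma>0,\ p(r,\sigma)\ge(r/\sigma)^D\Bigr\},
\end{equation}
with $\sup\emptyset=0$.
\end{definition}

The three factors are the cost of playing a trap, the weight of the traps relative to the maximizers, and the time for which they resist comparisons. The constraint reflects a further effect. Within distance of order $r/\sigma$ of a trap of gap $r$, every stationary point is a trap of comparable gap. A typical ball of that radius has weight at least of order $(r/\sigma)^D$. If all these traps together weigh less, they lie in unusually light balls, and the learner can avoid them without ever learning that they are suboptimal.

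\subsection{Algorithm}

FST works in phases of doubling length and plays one point per phase. It first keeps the empirically stationary points. It then spreads a probability measure over them in the highest possible dimension. Last, it removes the points that lie in light balls.

\begin{algorithm}[htbp]
\caption{Filter--Spread--Trim (FST)}\label{alg:fst}
\begin{algorithmic}[1]
\State \textbf{Input:} action set $\X$
\State Play arbitrary points in rounds $1$ and $2$
\For{$j=1,2,\dots$}
\State $n\gets2^j$,\quad $\hat f\gets\frac1n\sum_{t\le n}f_t$,\quad $\sigma_n\gets12\sqrt{d\log(n)/n}$,\quad $\mathcal R_n\gets\{1,\frac12,\dots,n^{-2}\}$
\State Take $G\subset\X$ with $|G|\le n^{3d}$ and every point of $\X$ within $n^{-3}$ of $G$
\State \textbf{Filter:} $A\gets\{x\in G:\ \hat f(y)-\hat f(x)\le\frac{\sigma_n}{3}\|x-y\|+n^{-3}\text{ for all }y\in G\}$
\State \textbf{Spread:} find the largest $\hat s\in\{0,\frac1j,\frac2j,\dots,d\}$, and a probability $\nu$ on $A$, such that
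\Statex \hspace{4em} $w_\rho(x):=\nu(B(x,\rho))\le j\,(2\rho)^{\hat s}$ for all $x\in A$ and $\rho\in\mathcal R_n$
\State \textbf{Trim:} discard $x\in A$ if $\nu\{y:w_\rho(y)\le w_\rho(x)\}\le\frac1{6j}$ for some $\rho\in\mathcal R_n$
\State Draw $\hat x_n$ from $\nu$ conditioned on the remaining points
\State Play $\hat x_n$ in rounds $n+1,\dots,2n$
\EndFor
\end{algorithmic}
\end{algorithm}

Every step is well defined. The set $A$ contains the maximizers of $\hat f$ on $G$, and $\hat s=0$ is feasible. Each of the $2j+1$ radii discards mass at most $1/(6j)$, so at least half of the mass remains. The spreading step consists of at most $dj+1$ linear programs, and a phase takes time polynomial in $n$ for fixed $d$.

\begin{lemma}\label{lem:phase}
There is $C=C(d,\Lambda)\ge1$ such that, on every $(s,D,\Lambda)$-regular instance and for every $n=2^j\ge C$,
\begin{align*}
\E\Delta(\hat x_n)&\le4n^{-2}+Cj\sum_{r\in\mathcal V_n}r\,p(r,\sigma_n),\\
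\Prob\bigl(\Delta(\hat x_n)>3n^{-2}\bigr)&\le n^{-2}+Cj\sum_{r\in\mathcal V_n}p(r,\sigma_n),
\end{align*}
where $\mathcal V_n=\{r\in\mathcal R_n:\ (r/\sigma_n)^D\le Cj^2p(r,\sigma_n)\}$.
\end{lemma}

\begin{proof}[Proof insight]
The filter keeps a discretized copy of $\X^\star$, so $\nu$ is about as spread out as $\mu$. This bounds from above the mass of the traps of each gap. Trimming bounds from below the mass of every ball around a remaining point. A trap can be played only when the two bounds are compatible. The proof is in Appendix~\ref{app:phase}.
\end{proof}

\subsection{Regret guarantees}

\begin{theorem}\label{thm:upper}
On every $(s,D,\Lambda)$-regular instance and for every $T\ge2$, FST satisfies
\[
R_T\le C+C(\log T)^{4+4/D}\,\Comp_T(f),
\]
where $C$ depends only on $d$, $D$ and $\Lambda$.
\end{theorem}

\begin{proof}[Proof insight]
Multiplying $\sigma_n$ by a power of $j$ turns membership in $\mathcal V_n$ into the constraint in \eqref{eq:complexity}. We then sum over the phases; see Appendix~\ref{app:regret}.
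\end{proof}

\begin{remark}
The constraint in \eqref{eq:complexity} forces $r\le\sigma$, so $\Comp_T(f)\le\sqrt T$. If $\Delta\ge c\dist(\cdot,\X^\star)^\kappa$ with $\kappa\ge2$, then $\Delta=O(\sigma^{\kappa/(\kappa-1)})$ on $\St_\sigma$. This gives $\Comp_T(f)=O(T^{(\kappa-2)/(2\kappa-2)})$, the classical fast rate. Pairs with $r\le\sigma^2$ contribute at most $1$, so quadratic flanks around the maximizers are essentially free.
\end{remark}

When the maximizers have positive volume, the theorem yields an integral bound that involves only the gaps.

\begin{corollary}\label{cor:integral}
Let $\X=[0,1]^d$, $\vol(\X^\star)>0$ and $v(r)=\vol(\X_r\setminus\X^\star)$. For $T\ge2$, FST satisfies
\[
R_T\le C+C(\log T)^{4+4/d}\int_{\X\setminus\X^\star}\min\Bigl\{T\Delta(x),\ \frac{v(8\Delta(x))^{2/d}}{\Delta(x)}\Bigr\}\,dx,
\]
where $C$ depends only on $d$ and $\vol(\X^\star)$.
\end{corollary}

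On these instances, the integrand of \citet[Theorem~2]{potfer2026} is of order $1/\Delta$ on the resolved region. The new factor $v(8\Delta)^{2/d}$ tends to zero with the gap.

\subsection{Matching lower bounds}

A learner tailored to $f$ can play a maximizer of $f$ until the data refute it, so a lower bound has to involve a family of instances. We take those that are no harder than $f$ according to the quantities in Theorem~\ref{thm:upper}. For an $(s,D,\Lambda)$-regular instance with mean $f$, let $\mathcal F(f)$ be the set of $(s,D,\Lambda)$-regular instances whose mean $g$ satisfies
\[
N_g(r,\sigma)\le N_f(r,\sigma)\qquad\text{for all dyadic $r$ and all }\sigma\le1/\Lambda .
\]

\begin{theorem}\label{thm:lower}
Let $\X=[0,1]^d$ and $\Lambda\ge2^{4d+3}$. For every $(s,D,\Lambda)$-regular instance with mean $f$, every $T\ge2$ and every algorithm, some instance in $\mathcal F(f)$ has
\[
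R_T\ge\frac{c\,\Comp_T(f)}{\log T}-C,
\]
where $c,C>0$ depend only on $d$ and $D$.
\end{theorem}

Every mean $g$ in $\mathcal F(f)$ has $\Comp_T(g)\le\Comp_T(f)+\Lambda^2$. Hence the minimax regret over $\mathcal F(f)$ is $\Comp_T(f)$, up to logarithmic factors and terms. FST attains it for all $f$, $s$, $D$ and $T$ simultaneously.

\begin{proof}[Proof insight]
We split a Cantor set into congruent clusters at scale $r/\sigma$ and lower a random fraction of order $p(r,\sigma)$ of them by $r$. Independent Lipschitz noise on each cluster hides the lowered ones for about $\sigma^{-2}$ rounds. The constraint in \eqref{eq:complexity} is what allows at least one whole cluster to be lowered. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Asymptotic bounds}

Three dimensions govern the regret on a fixed instance:
\[
d_H=\dim_H\X^\star,\qquad
d_S=\inf_{\sigma>0}\overline{\dim}_B\,\St_\sigma,\qquad
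d_{\rm tr}=\inf_{\sigma>0}\limsup_{r\to0}\frac{\log\max\{1,N_f(r,\sigma)\}}{\log(1/r)} .
\]
They satisfy $d_H\le d^\star\le d_S\le d$ and $d_{\rm tr}\le d_z$. For $0\le\alpha\le D$, set
\[
\gamma(\alpha,D)=\frac{(D-(D+2)\alpha)_+}{2(D-\alpha)}=\Bigl(1-\frac{1+\alpha}{2(1-\alpha/D)}\Bigr)_+,
\]
with $\gamma(0,0)=\frac12$ and $\gamma(D,D)=0$ for $D>0$.

\begin{theorem}\label{thm:exponent}
\emph{(a)} On every instance, with $\alpha=(d_H-d_{\rm tr})_+$, FST satisfies
\[
R_T\le T^{\gamma(\alpha,d_S)+o(1)} .
\]
If $\alpha>0$, then $\sup_T\widehat R_T<\infty$ almost surely. If $\alpha>d_S/(d_S+2)$, then $\sup_TR_T<\infty$.

\emph{(b)} Let $0\le z\le s\le D\le d$ satisfy $\gamma(s-z,D)>0$. For every algorithm, there is an instance on $[0,1]^d$ with $d_H=s$, $d^\star=d_S=D$ and $d_{\rm tr}\le z$ on which
\[
\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge\gamma(s-z,D).
\]
If $z=s$, then in addition $\limsup_T\log\widehat R_T/\log T\ge\frac12$ with positive probability.
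\end{theorem}

\begin{proof}[Proof sketch]
If $p(r,\sigma)\approx r^\alpha$, the largest gap in $\mathcal V_n$ is $r\approx n^{-1/(2(1-\alpha/D))}$. A phase then costs $nr^{1+\alpha}$ in expectation. It plays a trap with probability about $r^\alpha$, which is summable over the phases. Part (b) stacks the construction of Theorem~\ref{thm:lower} at infinitely many scales. The proofs are in Appendices~\ref{app:regret} and~\ref{app:lower}.
\end{proof}

The Hausdorff dimension cannot be replaced by $d^\star$ in the definition of $\alpha$. Indeed, part (b) with $z=s=0$ and $D=d$ gives $d^\star=d$, $d_{\rm tr}=0$ and exponent $\frac12$.

\section{Optimal rates in terms of the zooming dimension}\label{sec:zooming}

We now return to the parameters of \citet{potfer2026}, on $\X=[0,1]^d$. The zooming dimension counts the flanks around $\X^\star$ along with the traps, and this makes the condition $d^\star>d_z$ restrictive.

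\begin{lemma}\label{lem:volume}
If $d^\star>d_z$, then $\vol(\X^\star)>0$. In particular $d_H=d^\star=d_S=d$.
\end{lemma}

\begin{corollary}\label{cor:zooming}
Let $d_c=d(d+1)/(d+2)$, and suppose that $d^\star>d_z$. If $d_z<d_c$, then FST has bounded expected regret. Otherwise it satisfies
\[
R_T\le T^{\frac{(d+2)d_z-d(d+1)}{2d_z}+o(1)} .
\]
Conversely, for every $z\in(d_c,d)$ and every algorithm, there is an instance with $\vol(\X^\star)\ge\frac12$ and $d_z\le z$ on which
\[
\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge\frac{(d+2)z-d(d+1)}{2z}.
\]
\end{corollary}

The exponent $\gamma(d-d_z,d)$ is strictly smaller than the earlier exponent $(1+d_z-d)/2$ whenever the latter is positive.

\begin{remark}\label{rem:rough}
The improvement requires each $f_t$ to be Lipschitz, as \citet{potfer2026} also assume. If only the mean is Lipschitz, the construction behind Corollary~\ref{cor:zooming} forces their exponent $(1+z-d)/2$ for every $z\in(d-1,d)$; see Appendix~\ref{app:tents}.
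\end{remark}

\section{Conclusion}

With full information, the benefit of many maximizers is determined by how the traps compare with them, in total weight and in local density. We obtained the resulting regret up to logarithmic factors for every profile of trap counts, and the exact exponent for fixed instances.

Optimality holds among bounds expressed through these quantities, and finer descriptions of $f$ may give smaller bounds on particular instances. We have not determined the sharp logarithmic factors, nor whether the expected regret can be bounded at $\alpha=D/(D+2)$. Another direction is to treat the discontinuous rewards of auctions and pricing, where comparisons have a precision governed by their variance.

\appendix

\section*{Appendix Overview}

\begin{itemize}
\item \textbf{Appendix~\ref{app:phase}} analyzes one phase of FST and proves Lemma~\ref{lem:phase}.
\item \textbf{Appendix~\ref{app:regret}} derives all the regret upper bounds and Lemma~\ref{lem:volume}.
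\item \textbf{Appendix~\ref{app:lower}} proves all the lower bounds.
\item \textbf{Appendix~\ref{app:literature}} states the facts about Hausdorff dimension that we use.
\end{itemize}

\section{Concentration lemmas and analysis of one phase}\label{app:phase}

Fix an $(s,D,\Lambda)$-regular instance. Let $n=2^j$ be large enough that $j\ge\Lambda$ and $\sigma:=\sigma_n\le1/\Lambda$, and write $\eta=n^{-3}$. In this section, $c$ and $C$ depend only on $d$ and $\Lambda$.

\subsection{The filter}

Let $\mathcal E$ be the event that, for all $x,y\in G$,
\[
\bigl|(\hat f-f)(y)-(\hat f-f)(x)\bigr|\le\tfrac\sigma3\|x-y\| .
\]
Since $|f_t(y)-f_t(x)|\le\|x-y\|$, Hoeffding's inequality and a union bound over ordered pairs give
\[
\Prob(\mathcal E^c)\le n^{6d}e^{-n\sigma^2/18}=n^{-2d}\le n^{-2}.
\]

\begin{lemma}[The filter finds the stationary set]\label{lem:filter}
On $\mathcal E$, every point of $G$ within $\eta$ of $\X^\star$ belongs to $A$. Moreover, for every $x\in A$ there is $x'\in\St_\sigma$ with $\|x-x'\|\le n^{-2}$.
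\end{lemma}

\begin{proof}
If $x\in G$ is within $\eta$ of $\X^\star$, then $f(y)-f(x)\le\eta$ for all $y$. So $x\in A$ on $\mathcal E$.

Now let $x\in A$. On $\mathcal E$, we have $f(y)\le f(x)+\frac{2\sigma}3\|x-y\|+\eta$ for all $y\in G$. Approximating an arbitrary point by a point of $G$ gives
\begin{equation}\label{eq:approx}
f(y)\le f(x)+\tfrac{2\sigma}3\|x-y\|+3\eta\qquad\text{for all }y\in\X .
\end{equation}
Let $x'$ maximize $y\mapsto f(y)-\sigma\|x-y\|$ over $\X$. For every $y$,
\[
f(y)-f(x')\le\sigma\bigl(\|x-y\|-\|x-x'\|\bigr)\le\sigma\|x'-y\|,
\]
so $x'\in\St_\sigma$. Also $f(x')\ge f(x)+\sigma\|x-x'\|$. Together with \eqref{eq:approx}, this yields $\|x-x'\|\le9\eta/\sigma\le n^{-2}$, because $\sigma\ge9/n$.
\end{proof}

From now on we condition on a sample in $\mathcal E$ and fix a map $x\mapsto x'$ as in the lemma. For $r\in\mathcal R_n$, let
\[
W_r=\{x\in A:\ r/2<\Delta(x')\le r\}.
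\]

\subsection{Upper and lower mass bounds}

\begin{lemma}[Traps are light]\label{lem:light}
For every $r\in\mathcal R_n$, we have $\nu(W_r)\le Cj\,p(r,\sigma)$.
\end{lemma}

\begin{proof}
Move the measure $\mu$ of Definition~\ref{def:regular} to nearest points of $G$. By Lemma~\ref{lem:filter}, the result is supported on $A$. It gives a ball of radius $\rho\in\mathcal R_n$ mass at most $\min\{1,\Lambda(2\rho)^s\}$. Since $j\ge\Lambda$, it is feasible in the spreading step for the exponent $\lfloor sj\rfloor/j$. Hence $\hat s\ge s-1/j$. As $(2\rho)^{-1/j}\le n^{2/j}=4$, we obtain
\begin{equation}\label{eq:frostman}
\nu(B(x,\rho))\le4j(2\rho)^s\qquad\text{for }x\in A\text{ and dyadic }\rho\in[n^{-2},\tfrac12].
\end{equation}
The same inequality is trivial for $\rho>\frac12$.

The points $x'$ with $x\in W_r$ are covered by $N_f(r,\sigma)$ balls of radius $r$. Since $r\ge n^{-2}$, the set $W_r$ is covered by the concentric balls of radius $2r$. It is therefore covered by at most $N_f(r,\sigma)$ balls of radius $4r$ centered in $A$. Thus $\nu(W_r)\le\min\{1,4j(8r)^sN_f(r,\sigma)\}$.
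\end{proof}

\begin{lemma}[Remaining points lie in heavy balls]\label{lem:heavy}
If $x\in A$ is not discarded and $\rho\in\mathcal R_n$ satisfies $\rho\ge4n^{-2}$, then $w_\rho(x)\ge c\rho^D/j$.
\end{lemma}

\begin{proof}
Cover $\St_{1/\Lambda}\supset\St_\sigma$ by at most $\Lambda(4/\rho)^D$ balls of radius $\rho/4$. By Lemma~\ref{lem:filter}, the concentric balls of radius $\rho/2$ cover $A$. If one of these contains a point $y\in A$ with $w_\rho(y)\le w_\rho(x)$, then it is contained in $B(y,\rho)$ and has mass at most $w_\rho(x)$. Since $x$ is not discarded,
\[
\frac1{6j}<\nu\{y:\ w_\rho(y)\le w_\rho(x)\}\le\Lambda(4/\rho)^Dw_\rho(x).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase}}

Let $r\ge4n^{-2}$ be dyadic, and suppose that $W_r$ contains a point $x$ that is not discarded. Since $\St_\sigma\subset\X_\sigma$, we have $r<2\sigma\le\frac18$. Let $\rho$ be the dyadic number in $(\frac r{16\sigma},\frac r{8\sigma}]$. It satisfies $4n^{-2}\le r<\rho<1$.

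If $y\in A\cap B(x,\rho)$, then $\|x'-y'\|\le2\rho$. As $f$ is $\sigma$-Lipschitz on $\St_\sigma$, it follows that $|\Delta(x')-\Delta(y')|\le r/4$. Therefore
\[
A\cap B(x,\rho)\subset W_{r/2}\cup W_r\cup W_{2r}.
\]
Let $r^\dagger\in\{r/2,r,2r\}\subset\mathcal R_n$ maximize $p(\cdot,\sigma)$. Lemmas~\ref{lem:light} and~\ref{lem:heavy} give
\[
\frac cj\Bigl(\frac{r^\dagger}{\sigma}\Bigr)^D\le w_\rho(x)\le Cj\,p(r^\dagger,\sigma).
\]
So $r^\dagger\in\mathcal V_n$, provided that the constant in the definition of $\mathcal V_n$ is large enough.

Trimming keeps at least half of the mass. Hence $\hat x_n\in W_r$ with conditional probability at most $2\nu(W_r)\le Cj\,p(r^\dagger,\sigma)$. In that case $\Delta(\hat x_n)\le r+n^{-2}\le4r^\dagger$. Each element of $\mathcal V_n$ equals $r^\dagger$ for at most three values of $r$.

If $\hat x_n$ lies in no $W_r$ with $r\ge4n^{-2}$, then $\Delta(\hat x_n)\le3n^{-2}$. Finally, $\Delta\le1$ and $\Prob(\mathcal E^c)\le n^{-2}$. Summing over $r$ proves both inequalities. \qed

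\section{Regret derivation}\label{app:regret}

\subsection{Proof of Theorem~\ref{thm:upper}}

The phases with $n<C$ cost a constant. Consider a phase with $C\le n\le T$, and put $\bar\sigma=(Cj^2)^{1/D}\sigma_n$. If $r\in\mathcal V_n$, then
\[
(r/\bar\sigma)^D\le p(r,\sigma_n)\le p(r,\bar\sigma),
\]
so the pair $(r,\bar\sigma)$ satisfies the constraint in \eqref{eq:complexity}. Since $\bar\sigma^{-2}\le n\le T$, we get $r\,p(r,\sigma_n)\le\bar\sigma^2\,\Comp_T(f)$. There are at most $3j$ elements in $\mathcal V_n$. By Lemma~\ref{lem:phase}, the expected regret of the phase is at most
\[
n\,\E\Delta(\hat x_n)\le\frac4n+Cj^2\,n\bar\sigma^2\,\Comp_T(f)\le\frac4n+Cj^{3+4/D}\,\Comp_T(f).
\]
It remains to sum over $j\le\log_2T$. \qed

\subsection{Proof of Corollary~\ref{cor:integral}}

Normalized Lebesgue measure on $\X^\star$ shows that the instance is $(d,d,\Lambda)$-regular with $\Lambda=\max\{16,2^d/\vol(\X^\star)\}$. Fix a pair $(r,\sigma)$ as in \eqref{eq:complexity}. Write $p=p(r,\sigma)$ and $U=\X_{2r}\setminus\X_{r/4}$.

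Take a maximal subset of $\X_r\setminus\X_{r/2}$ with pairwise distances greater than $r$. It has at least $N_f(r,\sigma)$ points. The balls of radius $r/4$ around them are disjoint, and each meets $U$ in volume at least $(r/4)^d$. Hence $p\le4^d\vol(U)$.

On $U$ we have $\Delta/2\le r<4\Delta$, and so $\vol(U)\le v(8\Delta)$. The constraint gives $\sigma^{-2}\le p^{2/d}/r^2$. Therefore
\[
rp\min(T,\sigma^{-2})\le p\min\Bigl\{Tr,\frac{p^{2/d}}r\Bigr\}\le C\int_U\min\Bigl\{T\Delta,\frac{v(8\Delta)^{2/d}}\Delta\Bigr\}\,dx .
\]
Theorem~\ref{thm:upper} concludes. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}(a)}

If $\alpha=0$, use Theorem~\ref{thm:upper} and $\Comp_T(f)\le\sqrt T$.

If $\alpha>0$, choose $d_{\rm tr}<z<s<d_H$. Choose also $D\in(d_S,d]$, or $D=d$ if $d_S=d$. By Proposition~\ref{prop:frostman}, the instance is $(s,D,\Lambda)$-regular for some $\Lambda$. Put $a=s-z\in(0,D)$. For large $n$, we have $p(r,\sigma_n)\le Cr^a$ for all dyadic $r$, with $C$ depending on the instance. Every $r\in\mathcal V_n$ then satisfies $r^{D-a}\le Cj^2\sigma_n^D$. Summing the geometric series in Lemma~\ref{lem:phase} gives
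\[
n\,\E\Delta(\hat x_n)\le\frac4n+n^{1-\frac{D(1+a)}{2(D-a)}+o(1)},
\qquad
\Prob\bigl(\Delta(\hat x_n)>3n^{-2}\bigr)\le n^{-2}+n^{-\frac{Da}{2(D-a)}+o(1)} .
\]

Sum the first bound over $n=2^j\le T$ and let $(a,D)\to(\alpha,d_S)$. This proves the claimed exponent. If $\alpha>d_S/(d_S+2)$, we can choose $a>D/(D+2)$, and the series converges.

The second bound is summable over $n=2^j$. By the Borel--Cantelli lemma, almost surely all but finitely many phases cost at most $3/n$. Hence $\sup_T\widehat R_T<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:volume} and of the upper bound in Corollary~\ref{cor:zooming}}

Suppose that $\vol(\X^\star)=0$ and $d_z<z<d^\star\le d$. Summing the volumes of the annuli gives
\[
\vol(\X_r)\le C\sum_{i\ge0}(2^{-i}r)^{d-z}\le Cr^{d-z}.
\]
Take a maximal subset of $\X^\star$ with pairwise distances greater than $r\le1$. The balls of radius $r/2$ around its points are disjoint, and each meets $\X_r$ in volume at least $(r/2)^d$. Hence $\M(\X^\star,r)\le Cr^{-z}$, which contradicts $z<d^\star$. This proves the lemma.

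If $d^\star>d_z$, we therefore have $d_S=d$ and $\alpha\ge d-d_z$. The function $\gamma(\cdot,d)$ is nonincreasing, and $d-d_z>d/(d+2)$ is equivalent to $d_z<d_c$. The upper bound in Corollary~\ref{cor:zooming} now follows from Theorem~\ref{thm:exponent}(a). \qed

\section{Lower bounds}\label{app:lower}

\subsection{Hidden decoys}

The event that the learner plays a trap has small probability. We bound it from below through the posterior distribution, which gives a multiplicative estimate.

\begin{lemma}\label{lem:decoy}
Let a finite set $I$ be partitioned into groups of size $m\ge2$. Let $J$ contain one uniform element of each group, chosen independently. Given $J$, let $(\xi_{t,Q})_{t\ge1,Q\in I}$ be independent signs with mean $-u\mathbf 1\{Q\in J\}$, where $0<u\le\frac12$. Suppose that
\[
n\le\frac1{32u^2\log(4|I|)} .
\]
If $\widehat Q\in I$ is a function of $(\xi_{t,Q})_{t\le n,Q\in I}$ and of independent randomness, then $\Prob(\widehat Q\in J)\ge1/(16m)$.
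\end{lemma}

\begin{proof}
Let $S_Q=\sum_{t\le n}\xi_{t,Q}$. By Hoeffding's inequality, with probability at least $\frac12$ every $Q$ satisfies
\[
|S_Q|\le nu+\sqrt{2n\log(4|I|)}\le\frac1{2u}.
\]
Within a group, the posterior probability that $Q\in J$ is proportional to $\theta^{S_Q}$, where $\theta=\sqrt{(1-u)/(1+u)}$. Since $|\log\theta|\le2u$, all these weights lie in $[e^{-1},e]$ on the event above. Every $Q$ then has posterior probability at least $e^{-2}/m$ of being in $J$. Finally $e^{-2}/2\ge1/16$.
\end{proof}

We call the elements of $J$ \emph{decoys}.

\subsection{Instances built on Cantor sets}\label{app:cantor}

Given integers $b_i\in\{0,\dots,d\}$, let
\[
K=\Bigl\{\sum_{i\ge1}2^{-i}\omega_i:\ \omega_i\in\{0,1\}^{b_i}\times\{0\}^{d-b_i}\Bigr\},\qquad F_k=b_1+\dots+b_k .
\]
Thus $b_i$ binary digits are free at depth $i$. Let $\mu_K$ be the law of the point obtained from independent uniform free digits.

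Fixing $\omega_1,\dots,\omega_k$ defines a \emph{cluster of depth $k$}. There are $2^{F_k}$ of them. They are translates of one another and lie in distinct closed dyadic cubes of side $2^{-k}$. A ball of radius $2^{-k}$ meets at most $4^d$ such cubes, so
\begin{equation}\label{eq:cantor}
\mu_K(B(x,2^{-k}))\le4^d2^{-F_k},\qquad\M(K,2^{-k})\le2^{F_k}.
\end{equation}

Suppose that $b_{k+1}=0$. Distinct clusters of depth $k$ are then at distance at least $2^{-k-1}$. The functions
\[
\phi_Q=\bigl(1-2^{k+2}\dist(\cdot,Q)\bigr)_+,
\]
indexed by these clusters, are positive on disjoint sets. Any combination of them with coefficients in $[-1,1]$ is $2^{k+2}$-Lipschitz.

Our mean functions have the form
\[
g=\tfrac12-\tfrac14\dist(\cdot,K)-h,
\]
where $h\ge0$ is $\frac18$-Lipschitz and vanishes somewhere on $K$. Let $\pi(x)$ be a measurable choice of nearest point of $K$. Then $g(\pi(x))-g(x)\ge\frac18\|x-\pi(x)\|$. Consequently, for the mean $g$,
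\begin{equation}\label{eq:flanks}
\X^\star=K\cap\{h=0\},\qquad\St_\sigma\subset K\ \text{ for }\sigma<\tfrac18,\qquad\Delta(x)\ge h(\pi(x)).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $\Comp_T(f)$ exceeds a large constant depending on $D$. Choose $(r,\sigma)$ attaining at least half of the supremum in \eqref{eq:complexity}. Then $r\ge1/T$ and $\sigma\le4^{-1/D}/128$. Write $r=2^{-l}$, $p=p(r,\sigma)$ and $N=N_f(r,\sigma)\ge1$.

\paragraph{Parameters.}
Let $m=2^q$ be the power of two in $[2/p,4/p)$. Let $\rho=2^{-k}$ be the largest dyadic number not exceeding $4^{-1/D}r/\sigma$. The constraint $p\ge(r/\sigma)^D$ gives $\rho^{-D}\ge4/p$, so $q\le Dk$. Put
\[
u=32r/\rho\le64\cdot4^{1/D}\sigma\le\tfrac12 .
\]
In particular, $k<l\le\log_2T$.

\paragraph{The set.}
Let $\beta(i)=\max\{si,\min(Di,q)\}$, and start from $b_i=\lfloor\beta(i)\rfloor-\lfloor\beta(i-1)\rfloor\in\{0,\dots,d\}$. Then $F_k\ge q\ge1$. If $b_k=0$, move one free digit from an earlier depth to depth $k$. Then set $b_{k+1}=0$. After these changes,
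\begin{equation}\label{eq:digits}
si-d-2\le F_i\le Di\ \text{ for all }i,\qquad F_k\ge q,\qquad F_l\le\max(sl,q).
\end{equation}

\paragraph{The instances.}
Let $I$ be the set of clusters of depth $k$. Select $q$ free digits of depth at most $k$, including one of depth $k$. Two clusters are in the same group if they differ only in the selected digits, so groups have size $m$. With $J$ and $\xi$ as in Lemma~\ref{lem:decoy}, define
\[
f_t=\tfrac12-\tfrac14\dist(\cdot,K)+\frac\rho{32}\sum_{Q\in I}\xi_{t,Q}\,\phi_Q .
\]
These functions are $1$-Lipschitz and take values in $[0,1]$. Given $J$, their mean $g$ has the form of Appendix~\ref{app:cantor}, with $h=r\sum_{Q\in J}\phi_Q$.

\paragraph{They belong to $\mathcal F(f)$.}
The maximizers of $g$ are the clusters outside $J$, and they have $\mu_K$-mass $1-1/m\ge\frac12$. By \eqref{eq:cantor} and \eqref{eq:digits}, the measure $\mu_K$ conditioned on them gives mass at most $2^{4d+3}\tau^s$ to every ball of radius $\tau$. Also $\St_{1/\Lambda}\subset K$, and $\M(K,\tau)\le2^d\tau^{-D}$ for $\tau\le1$. So the instance is $(s,D,\Lambda)$-regular.

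By \eqref{eq:flanks}, for $\sigma'\le1/\Lambda$ every trap lies in a decoy and has gap exactly $r$. Flipping the selected digit of depth $k$ translates a decoy by $\rho$ onto a cluster of maximizers. Hence there are no traps unless $\sigma'\ge r/\rho>\sigma$. For such $\sigma'$, we cover the decoys by their clusters of depth $l$ and use $1/m\le p\le r^sN$:
\[
N_g(r,\sigma')\le\frac{2^{F_l}}m\le\max\Bigl\{\frac{r^{-s}}m,1\Bigr\}\le N\le N_f(r,\sigma').
\]

\paragraph{Regret.}
Apply Lemma~\ref{lem:decoy} to the cluster containing $\pi(x_t)$, with $n=t-1$. By \eqref{eq:flanks}, the regret averaged over $J$ is at least
\[
\frac r{16m}\min\Bigl\{T,\frac1{32u^2\log(4|I|)}\Bigr\}\ge\frac{c\,rp\min(T,\sigma^{-2})}{\log T},
\]
where we used $|I|\le2^{dk}\le T^d$. Some value of $J$ attains at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}(b)}\label{app:fixed}

Let $\alpha=s-z$ and $\lambda=1-\alpha/D$, with $\lambda=1$ if $\alpha=0$. Since $\gamma(\alpha,D)>0$, we have $\lambda>0$. Also $z/\lambda\le D$, because $z+\alpha\le D$.

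\paragraph{The set.}
Take integers $0=l_0<k_1<l_1<k_2<\cdots$ with $k_i\ge i\,l_{i-1}$. Here $l_i=\lceil Dk_i/\alpha\rceil$ if $\alpha>0$, and $l_i=k_i^2$ if $\alpha=0$. Further growth conditions on $(k_i)$ appear below.

Let $\beta$ be continuous with $\beta(0)=0$, with slope $D$ on each $[l_{i-1},k_i]$ and slope $z/\lambda$ on each $[k_i,l_i]$. Then $\beta(k_i)/k_i\to D$ and $\beta(l_i)/l_i\to\alpha+z=s$. The ratio $\beta(k)/k$ is monotone between breakpoints, so its lower limit is $s$ and its upper limit is $D$.

Set $b_k=\lfloor\beta(k)\rfloor-\lfloor\beta(k-1)\rfloor$, except that $b_{k_i}=1$ and $b_{k_i+1}=0$. Then $F_k=\beta(k)+o(k)$.

\paragraph{The instances.}
Let $I_i$ be the set of clusters of depth $k_i$. If $\alpha>0$, it forms a single group. If $\alpha=0$, its groups are the pairs that differ only in the digit of depth $k_i$. Let $m_i$ be the group size, and put
\[
r_i=2^{-l_i},\qquad a_i=2^{-i-k_i-5},\qquad u_i=\frac{r_i}{a_i},\qquad T_i=\Bigl\lceil\frac1{32u_i^2\log(4|I_i|)}\Bigr\rceil .
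\]
Then $m_i=r_i^{-\alpha+o(1)}$ and $T_i=r_i^{-2\lambda+o(1)}$, so that
\begin{equation}\label{eq:rate}
T_ir_i/m_i=T_i^{\gamma(\alpha,D)+o(1)} .
\end{equation}
We let $(k_i)$ grow fast enough that $u_i\le\frac12$ and, when $\alpha>0$,
\begin{equation}\label{eq:growth}
\sum_i\frac1{m_i}\le\frac12,\qquad T_i\sum_{i'>i}u_{i'}\le\frac1{32m_i}\quad\text{for all }i.
\end{equation}
For decoy sets $J_i\subset I_i$, take independent signs with bias $u_i$ at level $i$, as in Lemma~\ref{lem:decoy}. Define
\[
f_t=\tfrac12-\tfrac14\dist(\cdot,K)+\sum_{i\ge1}a_i\sum_{Q\in I_i}\xi_{t,Q}\,\phi_Q .
\]
Level $i$ has Lipschitz constant at most $2^{-i}/8$. So this is an instance, and \eqref{eq:flanks} holds with $h=\sum_ir_i\sum_{Q\in J_i}\phi_Q$.

\paragraph{Their dimensions.}
The set $\X^\star$ is $K$ with all the decoys removed. If $\alpha>0$, then $\mu_K(\X^\star)\ge\frac12$. If $\alpha=0$, then $\X^\star$ is obtained by prescribing each digit of depth $k_i$ as a function of the earlier digits, and we may draw the other free digits uniformly. In both cases, $\X^\star$ carries a probability measure giving mass at most $2^{-\beta(k)+o(k)}$ to balls of radius $2^{-k}$. Moreover $\M(K,2^{-k})\le2^{\beta(k)+o(k)}$. It follows that $d^\star=d_S=D$, and Proposition~\ref{prop:frostman} gives $d_H=s$.

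For $\sigma<\frac18$, every trap lies in a decoy. If $i$ is the first level at which it does, its gap is in $[r_i,2r_i]$. The decoys of level $i$ are covered by $2^{F_{l_i}}/m_i=r_i^{-z+o(1)}$ balls of radius $r_i$. Thus $d_{\rm tr}\le z$.

\paragraph{Choosing the decoys.}
Let $Z_i$ be the fraction of the rounds $t\le T_i$ in which $\pi(x_t)$ lies in a decoy of level $i$. By \eqref{eq:flanks}, $\widehat R_{T_i}\ge T_ir_iZ_i$.

Suppose that $\alpha>0$. We choose $J_1,J_2,\dots$ in turn. Given $J_1,\dots,J_{i-1}$, consider the auxiliary model in which all signs of later levels are unbiased. Lemma~\ref{lem:decoy} applies to level $i$, with the other levels acting as independent randomness. It provides a value of $J_i$ for which $\E Z_i\ge1/(16m_i)$ in the auxiliary model.

Each later level biases only one sign per round. Whatever the later choices are, they change the law of the first $T_i$ rounds by at most $T_i\sum_{i'>i}u_{i'}$ in total variation. By \eqref{eq:growth}, the final instance has $\E Z_i\ge1/(32m_i)$ for every $i$. Equation~\eqref{eq:rate} concludes this case.

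Suppose that $\alpha=0$. Draw all the $J_i$ independently at random. Lemma~\ref{lem:decoy} gives $\E Z_i\ge1/32$, and hence $\Prob(Z_i\ge1/64)\ge1/64$. By the reverse Fatou lemma, $Z_i\ge1/64$ holds infinitely often with probability at least $1/64$. Fix a value of $(J_i)$ for which this is also true conditionally. By \eqref{eq:rate}, the resulting instance satisfies the claim about $\widehat R_T$.

On this instance, the Borel--Cantelli lemma forces $\Prob(Z_i\ge1/64)\ge i^{-2}$ for infinitely many $i$. Since $i^2=T_i^{o(1)}$, the claim about $R_T$ follows too. \qed

\subsection{Proof of the lower bound in Corollary~\ref{cor:zooming} and of Remark~\ref{rem:rough}}\label{app:tents}

The flanks of a Cantor set count toward the zooming dimension, so we start instead from a constant function. Let $z\in(d-1,d)$, a range that contains $(d_c,d)$, and put $\alpha=d-z\in(0,1)$. For a rapidly decreasing dyadic sequence $(\rho_i)$, set
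\[
r_i=\rho_i^{d/\alpha},\qquad a_i=2^{-i-d-1}\rho_i,\qquad u_i=r_i/a_i .
\]
Let $I_i$ be a copy of the grid $\rho_i\mathbb Z^d\cap[0,1]^d$, forming a single group of size $m_i=r_i^{-\alpha+o(1)}$. Define $T_i$ as in Appendix~\ref{app:fixed}. We require $u_i\le\frac12$, condition \eqref{eq:growth}, and $\sum_i(2\rho_i)^d\le\frac12$.

For $y\in I_i$, let $\phi_{i,y}(x)=(1-\|x-y\|/\rho_i)_+$. At each level, at most $2^d$ of these functions are positive at any given point. Therefore
\[
f_t=\tfrac12+\sum_{i\ge1}a_i\sum_{y\in I_i}\xi_{t,y}\,\phi_{i,y}
\]
is $1$-Lipschitz with values in $[0,1]$. If $y_i$ is the decoy of level $i$, then $\Delta=\sum_ir_i\phi_{i,y_i}$. In particular $\vol(\X^\star)\ge\frac12$.

\paragraph{Zooming dimension.}
Let $r/2<\Delta(x)\le r$, and let $i$ be the first level with $\phi_{i,y_i}(x)>0$. Then $r<4r_i$ and $r_i\phi_{i,y_i}(x)\le r$. So $x$ lies within $\delta=\rho_ir/r_i\in[r,4\rho_i]$ of the boundary of $B(y_i,\rho_i)$. This shell is covered by
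\[
C\rho_i^{d-1}\delta\,r^{-d}=Cr_i^{\alpha-1}r^{1-d}
\]
balls of radius $r/16$. Since $\alpha<1$, the sum over the levels with $r_i>r/4$ is at most $Cr^{\alpha-d}=Cr^{-z}$. Hence $d_z\le z$.

\paragraph{Regret.}
Assign to $x_t$ a nearest point of $I_i$. If this point is $y_i$, then $\Delta(x_t)\ge r_i/2$. The inductive choice of decoys in Appendix~\ref{app:fixed} therefore gives an instance with
\[
R_{T_i}\ge\frac{T_ir_i}{64m_i}=T_i\,r_i^{1+\alpha+o(1)}\qquad\text{for all }i .
\]
Since $T_i=r_i^{-2(1-\alpha/d)+o(1)}$, the exponent is
\[
1-\frac{d(1+\alpha)}{2(d-\alpha)}=\frac{(d+2)z-d(d+1)}{2z}.
\]
This proves the corollary.

If the $f_t$ need not be $1$-Lipschitz, take $a_i=2^{-i-d-1}$ instead, with $(\rho_i)$ decreasing fast enough that also $\sum_ir_i/\rho_i\le1$. The rewards remain in $[0,1]$, and the mean is $1$-Lipschitz and of the same form. Now $T_i=r_i^{-2+o(1)}$, so the exponent becomes $(1-\alpha)/2=(1+z-d)/2$. This proves Remark~\ref{rem:rough}. \qed

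\section{Results restated from the literature}\label{app:literature}

\begin{proposition}[{\citealp[Theorem~8.8 and Chapter~5]{mattila1995}}]\label{prop:frostman}
Let $E\subset\mathbb R^d$ be compact and nonempty.
\begin{enumerate}
\item[(i)] If $0\le s<\dim_HE$, there are a probability measure $\mu$ on $E$ and $\Lambda<\infty$ such that $\mu(B(x,\rho))\le\Lambda\rho^s$ for all $x$ and $\rho>0$.
\item[(ii)] If such a measure exists for some $s\ge0$, then $\dim_HE\ge s$.
\item[(iii)] $\dim_HE\le\liminf_{\rho\to0}\log\M(E,\rho)/\log(1/\rho)$.
\end{enumerate}
\end{proposition}

\end{document}
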